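\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\pf}[1]{\medskip\noindent\emph{Proof of $(#1)$.}}
\title{How Well Finite Conditions Approximate\\ Symmetric Distance-based Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schlechta and Ben-Naim showed that the operators underlying distance-based revision have no ``normal'' characterization on an infinite set: no universally quantified condition applying the operator a fixed number $n$ of times singles them out. Ben-Naim's basic counter-example differs from a metric operator on only two inputs. We determine, on finite sets of valuations and up to logarithmic factors, how much stronger such an example can be. Let the two arguments consist of $r\ge1$ and $s\ge2$ independent, identically distributed valuations, with $r$ and $s$ fixed. We construct operators that satisfy every size-$n$ condition valid for metric operators, yet disagree with every symmetric distance operator with probability $\Omega(n^{-2})$. Conversely, every operator satisfying these conditions agrees with some metric operator except with probability $O(n^{-2}\log^2 n\log\log n)$, whatever the number of valuations. For correlated valuations, the disagreement can stay at least $1/5$ for all $n$. Finally, on $N\ge5$ valuations, the smallest normal characterization of the metric operators has size exactly $N$.
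\end{abstract}

\section*{Introduction}

The AGM postulates \cite{AGM} describe how a set of beliefs should absorb new information, but they hardly relate the revisions of different belief sets. Lehmann, Magidor, and Schlechta \cite{LMS} tie these revisions together with one distance between valuations. If $V$ is the set of models of the beliefs and $W$ that of the information, the result $V|W$ consists of the elements of $W$ nearest to $V$. They characterized the symmetric case by a loop condition, which has instances of every length.

Schlechta \cite{Sch} showed that no finite list of elementary universal conditions can take its place. Ben-Naim \cite{BN} extended this to all \emph{normal} conditions, which may impose any relation on $n$ inputs and the $n$ corresponding outputs. His basic example starts from a metric, the Hamster Wheel, and alters its operator on two inputs. No distance produces the altered operator, but no $n$ applications reveal this.

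That argument does not say how much is lost by stopping at size $n$. An operator which passes every test of size $n$ might always be nearly metric, or it might be unlike any distance operator. The present paper answers this question for finite sets of valuations. Call an operator \emph{$n$-consistent} if it satisfies all normal conditions of size $n$ that hold for the metric operators. Form $V$ from $r$ valuations and $W$ from $s$ valuations, all drawn independently from one distribution.

Our first result is an example. For $s\ge2$, $n\ge r+s$, and the uniform distribution on any set of at least $32n$ valuations, some $n$-consistent operator disagrees with every symmetric distance operator with probability at least $c_{r,s}/n^2$, where $c_{r,s}>0$ (Proposition~\ref{lower}). It stacks linearly many wheels on the same valuations.

Our main result is that the exponent $2$ is optimal. For every distribution, every $n$-consistent operator agrees with some metric operator except with probability
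\[
O\big((r+s)^4\,n^{-2}\log^2 n\,\log\log n\big)
\]
(Proposition~\ref{upper}). The number of valuations does not appear. The same bound follows from success, consistency, vacuity, and the loop condition cut off at length~$n$.

Two further results mark the limits of this approximation. If the valuations in an input may be correlated, an $n$-consistent operator can disagree with every distance operator, symmetric or not, with probability at least $1/5$ (Proposition~\ref{correlated}). If no error is tolerated, the size needed for the metric operators on $N\ge5$ valuations is exactly $N$ (Proposition~\ref{exact}). The wheel of \cite{BN} occupies $2n+6$ valuations, and so gives a lower bound of about $N/2$.

Later work on characterizability in belief revision \cite{TY} concerns exact characterizations of one-step revision by partial preorders. Outside belief revision, the inputs $\{v\}|\{w,w'\}$ without ties form a ranking system. Such a system comes from a metric iff an associated digraph on pairs is acyclic \cite{BD}, and systems without cycles of length three are studied in \cite{DGL}. General testability theorems \cite{AT} give local-to-global statements of our type, but no polynomial rate.

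The closest quantitative result is due to Fox, Keevash, and Sudakov \cite{FKS}: a digraph with $M$ vertices and no cycle of length at most $n$ becomes acyclic after deleting $O(M^2/n^2)$ arcs. Here the vertices are the pairs of valuations, so that bound is $O(N^4/n^2)$. For large $N$, it would allow deleting all the $O(N^3)$ comparisons of the form $\{v\}|\{w,w'\}$, and it does not cover ties. We borrow from \cite{FKS,LR} the method of cutting along the boundary of a growing ball, and from Seymour \cite{Sey} the choice of its radius. The new ingredient is a ball that absorbs, without increasing its radius, every pair with many predecessors inside it. We show by sampling that its elements can still be reached using few valuations.

We begin with the background and the definition of the error. The impossibility results come next, followed by the exact size and the approximation result. We end with the questions that remain.

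\section*{Background}

\subsection*{Pseudo-distances}

Throughout, $\V$ is a finite non-empty set of valuations. An \emph{operator} is a binary operation on $\mathcal P(\V)$, and an \emph{input} is a couple $(V,W)$ of subsets of $\V$. A \emph{pair} is a two-element subset of $\V$. Intervals of indices are intervals of integers.

\begin{definition}
A \emph{pseudo-distance} $\D$ is a function $d$ from $\V\times\V$ to a totally ordered set. It is \emph{symmetric} iff $d(v,w)=d(w,v)$ for all $v,w$. Its \emph{distance operator} is
\[
V|_\D W=\{w\in W:\exists v\in V,\ \forall v'\in V,\ \forall w'\in W,\ d(v,w)\le d(v',w')\}.
\]
When $d$ is a metric, we write $|_d$ and speak of a \emph{metric operator}. We say that $\D$ \emph{matches} an operator $|$ on $(V,W)$ iff $V|_\D W=V|W$.
\end{definition}

The metric operators are the symmetric IR positive TIR operators of \cite{BN}. Any real function on the pairs can be given values between $1$ and $2$ by an increasing affine map, and it then becomes a metric by setting $d(v,v)=0$. We therefore specify metrics by arbitrary real functions on the pairs and leave this rescaling implicit.

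\subsection*{Distance-based revision operators}

In a classical language with finitely many atoms, every set of valuations is definable. Writing $M_\Gamma$ for the models of $\Gamma$, the equation $M_{\Gamma\star\Delta}=M_\Gamma|M_\Delta$ identifies distance-based revision operators $\star$ with distance operators on non-empty sets. Our results can thus be read as statements about revision in finite languages.

\subsection*{Characterizations}

Call $|$ \emph{basic} iff, for all $V$ and $W$: $V|W\subseteq W$ (success); $V|W$ is empty exactly when $V$ or $W$ is (consistency); and $V|W=V\cap W$ whenever $V\cap W\neq\emptyset$ (vacuity). For $\ell\ge1$, consider the following condition on all non-empty $V_0,\dots,V_\ell$, where $V_{\ell+1}=V_0$.
\begin{description}
\item[$(loop_\ell)$] If $(V_i|(V_{i-1}\cup V_{i+1}))\cap V_{i-1}\neq\emptyset$ for all $i\in[1,\ell]$, then $(V_0|(V_\ell\cup V_1))\cap V_1\ne\emptyset$.
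\end{description}
On a finite set, Proposition 2.2(b) of \cite{LMS} reads as follows.

\begin{proposition}[\cite{LMS}]\label{lms}
An operator is metric iff it is basic and satisfies $(loop_\ell)$ for every $\ell\ge1$.
\end{proposition}

\section*{Normal conditions and their error}

\begin{definition}[after \cite{BN}]
A \emph{normal condition of size $n$} is a relation $\Phi\subseteq\mathcal P(\V)^{3n}$. An operator $|$ \emph{satisfies} it iff, for all $V_1,\dots,V_n,W_1,\dots,W_n\subseteq\V$,
\[
(V_1,\dots,V_n,W_1,\dots,W_n,V_1|W_1,\dots,V_n|W_n)\in\Phi.
\]
It is a \emph{normal characterization} of the family of operators that satisfy it. It is \emph{sound} iff all metric operators satisfy it.
\end{definition}

\begin{definition}
An operator is \emph{$n$-consistent} iff, for any $n$ inputs, some metric matches it on all of them.
\end{definition}

Let $\Phi_n$ consist of the tuples produced by metric operators. An operator satisfies $\Phi_n$ iff it is $n$-consistent, and every sound $\Phi$ of size $n$ contains $\Phi_n$. So the $n$-consistent operators are exactly those satisfying all sound conditions of size at most $n$.

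\begin{definition}
Let $\mu$ be a probability distribution on $\V$ and $r,s\ge1$. Draw $v_1,\dots,v_r,w_1,\dots,w_s$ independently from $\mu$, and put $V=\{v_1,\dots,v_r\}$ and $W=\{w_1,\dots,w_s\}$. The \emph{error} of $\D$ for $|$ is
\[
\err_{\mu,r,s}(|,\D)=\Pr[\,V|W\ne V|_\D W\,].
\]
\end{definition}

All basic operators coincide when $W$ is a singleton, so lower bounds require $s\ge2$.

\section*{Impossibility results}

Our examples break the ties of a metric along a digraph without short cycles. The next proposition isolates this mechanism, which comes from the Hamster Wheel \cite{Sch,BN}.

\begin{proposition}\label{ties}
Let $d_0$ be a metric, and let $G$ be a digraph on some of the pairs, called \emph{special}, with no directed cycle of length at most $\ell n$. For disjoint non-empty $V,W$, let $M(V,W)$ be the set of $d_0$-minimal pairs between $V$ and $W$. Suppose each $M(V,W)$ either contains no special pair, or is the vertex set of a directed path of $G$ with at most $\ell$ arcs (possibly none).

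In the second case, fix such a path, with first pair $e$, and put $V|W=e\cap W$. On all other inputs, put $V|W=V|_{d_0}W$. Then $|$ is $n$-consistent.
\end{proposition}

\begin{proof}
The paths of $n$ given inputs have at most $\ell n$ arcs altogether, so their union is acyclic. Add to $d_0$, on the special pairs, positive amounts which increase strictly along these arcs and are smaller than every gap between values of $d_0$. For each given input with disjoint non-empty arguments, the new minimal pairs lie in $M(V,W)$. They are all of $M(V,W)$ in the first case, and just $e$ in the second. On the remaining inputs, all metric operators agree.
\end{proof}

A single wheel on about $n$ valuations can be repaired by changing one comparison. The following construction forces $n$ separate repairs.

\begin{proposition}\label{lower}
Let $r\ge1$, $s\ge2$, $u=r+s$, and $n\ge u$. Let $\mu$ be uniform on a set $\V$ of at least $32n$ valuations. Then there is an $n$-consistent operator $|'$ such that every symmetric pseudo-distance $\D$ satisfies
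\[
\err_{\mu,r,s}(|',\D)\ge (64u)^{-u}\,n^{-2}.
\]
\end{proposition}

\begin{proof}
Put $m=16n$. We first work on a set $X=A\cup B$ of $2m$ points, where $A=\{a_i:i\in\mathbb Z_m\}$ and $B=\{b_i:i\in\mathbb Z_m\}$. The \emph{offset} of $\{a_i,b_j\}$ is the residue of $j-i$ in $[0,m-1]$. The special pairs are those of offset less than $m/2$. For $t\in[0,4n-1]$, \emph{wheel $t$} consists of the pairs of offset $2t$ or $2t+1$. Let $d_0$ be $2+t$ on wheel $t$, and $1$ on all non-special pairs. The arcs of $G$ are
\[
\{a_i,b_{i+2t}\}\to\{a_i,b_{i+2t+1}\}\to\{a_{i+1},b_{i+2t+1}\}.
\]
Each wheel is the edge set of a cycle through all of $X$, and is a directed cycle of length $2m$ in $G$. We will show:
\begin{description}
\item[$(1)$] Proposition~\ref{ties} applies with $\ell=2$.
\end{description}
Let $|$ be the resulting $n$-consistent operator on $X$. Call $(V,W)$ \emph{regular} iff $V$ and $W$ are disjoint and have $r$ and $s$ elements respectively. We will also show:
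\begin{description}
\item[$(2)$] every symmetric pseudo-distance on $X$ fails to match $|$ on at least $n(n/u)^{u-3}$ regular inputs.
\end{description}
Choose $\pi:\V\to X$ whose fibres all have measure at least $1/(64n)$. Define
\[
V|'W=\begin{cases}V\cap W&\text{if }V\cap W\ne\emptyset;\\ W\cap\pi^{-1}(\pi(V)|\pi(W))&\text{otherwise.}\end{cases}
\]
If a metric $d$ matches $|$ on the images of $n$ inputs, then the function $\{v,w\}\mapsto d(\pi(v),\pi(w))$, rescaled, matches $|'$ on these inputs. So $|'$ is $n$-consistent.

Let $\D$ be symmetric on $\V$. Choose one point $\sigma(x)$ in each fibre, uniformly and independently. For regular $(V,W)$ we have $\sigma(V)|'\sigma(W)=\sigma(V|W)$. Apply $(2)$ to the restriction of $\D$ to $\sigma(X)$ and take expectations:
\[
\sum_{(V,W)\text{ regular}}\Pr\big[\sigma(V)|'\sigma(W)\ne\sigma(V)|_\D\,\sigma(W)\big]\ge n(n/u)^{u-3}.
\]
For each regular $(V,W)$, the $u$ sampled valuations fall in the fibres of $V$ and $W$, in a prescribed order, with probability at least $(64n)^{-u}$. These events are disjoint, and conditionally on one of them the sampled input is distributed as $(\sigma(V),\sigma(W))$. The error is therefore at least $(64n)^{-u}n(n/u)^{u-3}\ge(64u)^{-u}n^{-2}$.

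\pf{1} The cycles of $G$ have length $2m>2n$. Suppose $M(V,W)$ meets wheel $t$, and hence is contained in it. Then all pairs between $V$ and $W$ are special, with offset at least $2t$. So one of $V,W$ lies in $A$ and the other in $B$.

Two pairs of the wheel that meet are consecutive. Take two disjoint pairs $\{a_i,b_j\}$ and $\{a_{i'},b_{j'}\}$ in $M(V,W)$, with offsets $x,x'$. Let $y,y'$ be the offsets of $\{a_i,b_{j'}\}$ and $\{a_{i'},b_j\}$. The sums $x+x'$ and $y+y'$ are congruent modulo $m$ and lie in $[0,m-2]$. Thus $y+y'=x+x'\le4t+2$, and one of $y,y'$ is $2t$ or $2t+1$. The corresponding pair belongs to $M(V,W)$ and meets both given pairs.

So any two elements of $M(V,W)$ are at most two steps apart on the wheel, and an element between them belongs to $M(V,W)$. As $2m>6$, the set $M(V,W)$ consists of at most three consecutive pairs.

\pf{2} Let $\D$ be symmetric on $X$, with function $d$, and fix $t\in[0,n-1]$. Since $d$ cannot increase all around wheel $t$, there is an arc $e=\{v,w\}\to f=\{v,w'\}$ of this wheel with $d(f)\le d(e)$. For some $i$, the points $v,w,w'$ are among $a_i,a_{i+1},b_{i+2t},b_{i+2t+1}$. Consider the sets
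\[
\{a_{i-x}:x\in[2,n+1]\}\quad\text{and}\quad\{b_{i+2t+1+x}:x\in[2,n+1]\}.
\]
Call $P$ the one on the side of $v$, and $Q$ the other. Apart from $e$ and $f$, all pairs between $\{v\}\cup P$ and $\{w,w'\}\cup Q$ have offset between $2t+2$ and $2t+2n+3<m/2$. They belong to later wheels.

Take any $u$-element sets $P'\subseteq P$ and $Q'\subseteq Q$, and put $Y=\{v\}\cup P'$ and $Z=\{w,w'\}\cup Q'$. We find a regular input on which $\D$ fails, with one argument in $Y$ containing $v$ and the other in $Z$ containing $w$.

Case 1: $r=1$. Take $V=\{v\}$ and $W\subseteq Z$ containing $w,w'$. Then $V|W=\{w\}\ne V|_\D W$.

Case 2: $r\ge2$. As $d(f)\le d(e)$, some couple $(y,z)\ne(v,w)$ minimizes $d$ on $Y\times Z$.

Case 2.1: $z\ne w$. Take $V\subseteq Y$ containing $v,y$ and $W\subseteq Z$ containing $w,z$. Then $V|W=\{w\}$, whereas $z\in V|_\D W$.

Case 2.2: $z=w$ and $y\ne v$. Take $V\subseteq Z$ containing $w$ and $W\subseteq Y$ containing $v,y$. Then $V|W=\{v\}$, whereas $y\in V|_\D W$.

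Each input so found has at least $u-3$ points in $P\cup Q$. For uniformly random $P'$ and $Q'$, these points all lie in $P'\cup Q'$ with probability at most $(u/n)^{u-3}$. Since every choice of $P',Q'$ yields an input, there are at least $(n/u)^{u-3}$ of them. They all have $M(V,W)$ in wheel $t$, so different values of $t$ yield different inputs.
\end{proof}

Without independence, the error need not tend to zero at all.

\begin{proposition}\label{correlated}
For every $n$, there are a finite set $\V$, an $n$-consistent operator $|$, and a non-empty set $I$ of inputs whose arguments have at most two elements, such that every pseudo-distance, symmetric or not, fails to match $|$ on at least one fifth of $I$.
\end{proposition}

\begin{proof}
For every $g$, there are $c>0$ and arbitrarily large graphs with $q$ vertices, girth greater than $g$, and at least $q^{1+c}$ edges \cite{Erd}. Take one with girth greater than $\max(n,3)$ and $L>50q\ln q$ edges, and orient it at random. By Hoeffding's inequality, a given linear order of the vertices has fewer than $2L/5$ backward arcs with probability at most $\exp(-L/50)<1/q!$. So we can fix an orientation for which every order has at least $2L/5$ backward arcs.

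Take two valuations $a_x,b_x$ for each vertex $x$. The special pairs are the $\{a_x,b_x\}$, and they inherit the arcs of the graph. Let $d_0$ be $2$ on them, $3$ on $\{a_x,b_y\}$ when $x$ and $y$ are adjacent, and $1$ elsewhere. If $M(V,W)$ contains a special pair, then no pair between $V$ and $W$ has value $1$. So one argument consists of $a$'s, the other of $b$'s, and $M(V,W)$ consists of special pairs with pairwise adjacent indices. There are at most two of them, as the graph has no triangle. Proposition~\ref{ties}, with $\ell=1$, gives an $n$-consistent operator $|$.

For each arc $x\to y$, put in $I$ the two inputs of the equations
\[
\{a_x,a_y\}|\{b_x,b_y\}=\{b_x\},\qquad \{a_y\}|\{b_x,b_y\}=\{b_y\}.
\]
Suppose a pseudo-distance $d$ matches both. By the first, $d(a_x,b_x)$ or $d(a_y,b_x)$ is smaller than $d(a_y,b_y)$. By the second, it is $d(a_x,b_x)$. Order the vertices by $d(a_x,b_x)$, breaking ties arbitrarily. Each backward arc then accounts for a failure, which gives at least $2L/5$ failures among $2L$ inputs.
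\end{proof}

\section*{The size of an exact characterization}

We now record the comparisons between pairs that an operator reveals.

\begin{definition}
Fix an operator $|$. For pairs $e$ and $f$, write $e\sqsubseteq f$ iff they can be written $e=\{v,w\}$ and $f=\{v',w'\}$, with $\{v,v'\}\cap\{w,w'\}=\emptyset$, so that
\[
w\in\{v,v'\}|\{w,w'\}\quad\text{and}\quad v\in\{w\}|\{v,v'\}.
\]
Here $v=v'$ and $w=w'$ are allowed. Write $e\sqsubset f$ iff this can be done with, in addition, $w'\notin\{v,v'\}|\{w,w'\}$.

A \emph{chain} is a sequence $e_0\sqsubseteq\dots\sqsubseteq e_L$. It is a \emph{bad cycle} iff $e_L=e_0$ and $e_i\sqsubset e_{i+1}$ for some $i$. Two pairs form a \emph{conflict} of a metric $d$ iff they can be named $e,f$ so that either $e\sqsubseteq f$ and $d(e)>d(f)$, or $e\sqsubset f$ and $d(e)\ge d(f)$.
\end{definition}

\begin{proposition}\label{compare}
Let $X\subseteq\V$. Suppose that, for any four inputs made of subsets of $X$, some metric matches $|$ on them. Let $e,f\subseteq X$ be pairs.
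\begin{description}
\item[(a)] If $e\sqsubseteq f$, there are at most $|f\setminus e|$ inputs, made of subsets of $e\cup f$, such that every metric $d$ matching $|$ on them has $d(e)\le d(f)$. The same holds with $\sqsubset$ and $<$.
\item[(b)] If $e\cap f\ne\emptyset$, then $e\sqsubset f$, or $f\sqsubset e$, or $e\sqsubseteq f\sqsubseteq e$. Also, $e\sqsubseteq e$.
\item[(c)] If a metric $d$ has no conflict among the pairs in $X$, it matches $|$ on all inputs made of subsets of $X$.
\end{description}
\end{proposition}

\begin{proof}
(a) The two inputs of the definition force $(v,w)$ to minimize $d$ on $\{v,v'\}\times\{w,w'\}$. In the strict case, they also force $(v',w')$ not to do so. The first input is superfluous if $w=w'$, and the second if $v=v'$.

(b) Write $e=\{v,w\}$ and $f=\{v,w'\}$. Then $\{v\}|\{w,w'\}$ is a non-empty subset of $\{w,w'\}$, and $\{w\}|\{v\}=\{w'\}|\{v\}=\{v\}$. The claim follows from the definition.

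(c) Only disjoint non-empty $V,W\subseteq X$ need attention, and $V|W$ is then a non-empty subset of $W$. Take any $w\in V|W$ and choose $v\in\{w\}|V$. Given $v'\in V$ and $w'\in W$, let $g$ be a metric matching $|$ on
\[
(V,W),\quad(\{w\},V),\quad(\{v,v'\},\{w,w'\}),\quad(\{w\},\{v,v'\}).
\]
By the first two inputs, $(v,w)$ minimizes $g$ on $V\times W$. By the last two, $\{v,w\}\sqsubseteq\{v',w'\}$, and $\{v,w\}\sqsubset\{v',w'\}$ if $w'\notin V|W$. As there is no conflict, $V|_dW$ contains $w$ and contains no $w'\notin V|W$.
\end{proof}

\begin{proposition}\label{exact}
Let $N=|\V|$. Every $\max(N,4)$-consistent operator is metric. If $N\ge5$, some $(N-1)$-consistent operator is not a symmetric distance operator. Hence, for $N\ge5$, the metric operators have a normal characterization of size $n$ iff $n\ge N$.
\end{proposition}

\begin{proof}
Let $|$ be $\max(N,4)$-consistent. Suppose there is a bad cycle, and take a shortest one. Suppose two of its pairs, in cyclically non-consecutive positions, meet. They cut the cycle into two portions, each with at least two steps. By Proposition~\ref{compare}(b), they are related strictly in one direction or weakly in both. In the first case, the strict step and the portion leading back form a shorter bad cycle. In the second, a portion containing a strict step closes up into a shorter bad cycle. So only consecutive pairs meet.

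Each valuation therefore lies in at most one of the sets $e_{i+1}\setminus e_i$. By Proposition~\ref{compare}(a), at most $N$ inputs force all the inequalities of the cycle. No metric matches $|$ on these inputs, a contradiction.

So there is no bad cycle. Let $d(e)$ be the number of pairs from which a chain leads to $e$. Then $d$ has no conflict, and it matches $|$ everywhere by Proposition~\ref{compare}(c).

For the second statement, let $\V=\mathbb Z_N$. The special pairs are $e_i=\{i,i+1\}$, with arcs $e_i\to e_{i+1}$. Let $d_0$ be $2$ on them and $1$ elsewhere. If $M(V,W)$ contains a special pair, all pairs between $V$ and $W$ are special. As $N\ge5$, they form one pair or two consecutive pairs. Proposition~\ref{ties} gives an $(N-1)$-consistent operator with $\{i\}|\{i-1,i+1\}=\{i-1\}$ for all $i$. A symmetric $d$ producing it would satisfy $d(e_{i-1})<d(e_i)$ for all $i$, which is impossible.

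The last statement follows because $\Phi_n$ is the strongest sound condition of size $n$.
\end{proof}

In a language with $p\ge3$ atoms, the exact size is thus $2^p$.

\section*{Approximation result}

We now show that Proposition~\ref{lower} is optimal in $n$, up to logarithmic factors.

\begin{proposition}\label{upper}
There is an absolute constant $C$ with the following property. Let $n\ge4$, and let $\mu$ be any distribution on the finite set $\V$. Suppose that $|$ is $n$-consistent, or that it is basic and satisfies $(loop_\ell)$ for all $\ell\le n$. Then there is a metric $d$ such that, for all $r,s\ge1$,
\[
\err_{\mu,r,s}(|,d)\le C\,(r+s)^4\,\frac{(\ln n)^2\ln\ln n}{n^2}.
\]
\end{proposition}

\begin{proof}
By the choice of $C$, we may assume that $n$ exceeds any given absolute constant. Put $k=\lfloor(n-5)/8\rfloor$. We will show:
\begin{description}
\item[$(1)$] for each $X\subseteq\V$ with $|X|\le k$, some metric matches $|$ on all inputs made of subsets of $X$.
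\end{description}
So Proposition~\ref{compare} applies to each such $X$, and we obtain:
\begin{description}
\item[$(2a)$] no bad cycle uses at most $k$ valuations;
\item[$(2b)$] on the pairs containing a given valuation, $\sqsubseteq$ is a total preorder with strict part $\sqsubset$.
\end{description}
Indeed, $(2a)$ follows from part (a). For $(2b)$, three pairs through one valuation lie in a set of at most four valuations. By parts (a) and (b), the relations $\sqsubseteq$ and $\sqsubset$ compare them exactly as a metric given by $(1)$ does. Note that $(2a)$ and $(2b)$ remain true if both relations are reversed.

For $Z\subseteq\V$, put $\mu[Z]=\prod_{z\in Z}\mu(z)$. The \emph{weight} of two distinct pairs $e,f$ is $\mu[e\cup f]$. For disjoint sets $S,S'$ of pairs, put
\[
\|S\|=\sum_{e\in S}\mu[e]\le1,\qquad \cut(S,S')=\sum_{e\in S,\ f\in S',\ e\sqsubseteq f}\mu[e\cup f].
\]
We use the parameters
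\[
\theta=k^{-2},\qquad J=\lfloor k/20\rfloor,\qquad \delta=\frac{50\ln k}{k},\qquad \kappa=\frac{\ln(6\ln k)}{J-2}.
\]

Call a set $F$ of pairs \emph{small} iff $\|F\|\le\theta^2$. Given a small $F$, call $v$ \emph{heavy} iff $\sum_{w:\{v,w\}\in F}\mu(w)>\theta$. The $\mu$-average of this sum is $2\|F\|$, so the heavy valuations have total measure at most $2\theta$. For distinct $e,f\in F$, call $(e,f)$ \emph{cheap} iff $e$ and $f$ are disjoint, or their common element is not heavy, or the element of $f\setminus e$ is heavy. Then:
\begin{description}
\item[$(3)$] for each $e\in F$, the cheap couples $(e,f)$ have total weight at most $5\theta\mu[e]$.
\end{description}
Indeed, the pairs disjoint from $e$ contribute at most $\theta^2\mu[e]$, and the pairs through either element of $e$ contribute at most $2\theta\mu[e]$.

The main step, proved below, is the following.
\begin{description}
\item[$(4)$] Let $E$ be a set of pairs which is not small and contains pairs $a\sqsubset b$. Then $E$ has a non-empty proper subset $S$ such that the smaller of $\cut(S,E\setminus S)$ and $\cut(E\setminus S,S)$ is at most
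\[
\begin{cases}5\theta\,\|S\|&\text{if $S$ is small;}\\ 6\delta\kappa\,\|S\|\ln(\|E\|/\|S\|)&\text{otherwise.}\end{cases}
\]
\end{description}

We build an ordered partition of the pairs, starting from a single block. Whenever $(4)$ applies to a block $E$, replace it by $S$ and $E\setminus S$. Put $S$ above $E\setminus S$ if $\cut(S,E\setminus S)$ is the smaller cut, and below otherwise. When the process stops, define $d$ so that higher blocks receive strictly larger values, and as follows within each block $F$.

If $F$ is not small, it contains no $a\sqsubset b$. We make $d$ constant on it, which creates no conflict. If $F$ is small, consider for each heavy $v$ the pairs $\{v,w\}\in F$ with $w$ not heavy. These families are disjoint. We order each of them according to $(2b)$, and choose the other values arbitrarily. Every conflict within $F$ is then cheap in one of its two orders. By $(3)$, the conflicts within blocks have total weight at most $5\theta$.

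Each conflict between two blocks is counted in the cut that separated them. A small $S$ is never split again, so the splits with small $S$ contribute at most $5\theta$ altogether. For any other split, charge $6\delta\kappa\,\mu[e]\ln(\|E\|/\|S\|)$ to each $e\in S$. The blocks containing a fixed $e$ are nested, and $\|S\|>\theta^2$ whenever $e$ is charged. So the logarithms charged to $e$ add up to at most $\ln\theta^{-2}=4\ln k$. The total weight of all conflicts is therefore at most
\[
\omega=10\theta+24\delta\kappa\ln k=O\big(k^{-2}(\ln k)^2\ln\ln k\big).
\]

If $r+s>k$, the bound to be proved exceeds $1$. Otherwise, by $(1)$ and Proposition~\ref{compare}(c), an error on $(V,W)$ requires a conflict $e,f$ with $e\cup f\subseteq V\cup W$. For a given conflict, this inclusion has probability at most $(r+s)^4\mu[e\cup f]$. So the error is at most $(r+s)^4\omega$, as required.

\pf{4} For a set $S$ of pairs and $f\notin S$, put
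\[
\rho(S,f)=\sum_{e\in S,\ e\sqsubseteq f}\mu[e\setminus f].
\]
We grow sets $U_0\subseteq\dots\subseteq U_J\subseteq E$ from $U_0=\{b\}$. To obtain $U_{j+1}$, first add every $f\in E\setminus U_j$ such that $e\sqsubseteq f$ for some $e\in U_j$. These pairs, and $b$, are called \emph{plain}. Then, one at a time and as long as possible, add a new $f\in E$ with $\rho(S,f)\ge3\delta$, where $S$ is the current set. These pairs are called \emph{popular}. The \emph{level} of $f\in U_J$ is the least $j$ with $f\in U_j$. We will show:
\begin{description}
\item[$(4.1)$] for each $f\in U_J$, some chain from $b$ to $f$ uses at most $k/2$ valuations.
\end{description}
Grow sets $U'_j$ from $a$ in the same way, with the relations reversed. A common element of $U_J$ and $U'_J$ would give, by $(4.1)$ and its reverse, a chain from $b$ to $a$ on at most $k$ valuations. As $a\sqsubset b$, this contradicts $(2a)$. So the two sets are disjoint. Our arguments use only $(2a)$ and $(2b)$, so we may assume $\|U_J\|\le\|E\|/2$. Note that $a\notin U_J$.

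Case 1: $U_2$ is small. Define heavy valuations with respect to $F=U_2$. Let $S$ consist of $b$ and of all $\{v,w\}\in E$ such that $v\in b$, $v$ is heavy, $w$ is not heavy, and $b\sqsubseteq\{v,w\}$. Then $S\subseteq U_1$, so $S$ is small.

Let $e\in S$ and $f\in E\setminus S$ with $e\sqsubseteq f$. Then $f\in U_2$. Suppose $e$ and $f$ share a heavy element $v$. By the definition of $S$, we have $v\in b$ and $b\sqsubseteq e$, so $b\sqsubseteq f$ by $(2b)$. As $f\notin S$, the other element of $f$ is heavy. Thus $(e,f)$ is always cheap, and $(3)$ gives $\cut(S,E\setminus S)\le5\theta\|S\|$.

Case 2: $U_2$ is not small. For $j\in[2,J]$, put $y_j=\ln(\|E\|/\|U_j\|)$. These numbers are non-increasing and lie between $\ln2$ and $4\ln k$. So $\ln(y_j/y_{j+1})\le\kappa$ for some $j\in[2,J-1]$. Then $y_j-y_{j+1}\le\kappa y_j$, which is at most $1$ as $k$ is large. Hence
\[
\|U_{j+1}\|-\|U_j\|=\big(\exp(y_j-y_{j+1})-1\big)\|U_j\|\le2\kappa y_j\|U_j\|.
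\]
For $f\in E\setminus U_j$, we have $\rho(U_j,f)<3\delta$, and $\rho(U_j,f)=0$ unless $f\in U_{j+1}$. So $S=U_j$, which is not small, satisfies
\[
\cut(S,E\setminus S)=\sum_{f\in E\setminus S}\mu[f]\,\rho(S,f)\le6\delta\kappa\,y_j\|S\|.
\]

\pf{4.1} Fix $f\in U_J$. We will make all steps into popular pairs either directly from plain pairs or with the valuations of a single random sample.

Call $h\in U_J$ \emph{easy} iff $g\sqsubseteq h$ for some plain $g$ whose level is at most that of $h$. Plain pairs are easy. For each easy $h\ne b$, fix such a $g$. If $g=b$, put $p(h)=b$. Otherwise, let $p(h)$ be a fixed pair of lower level than $g$ with $p(h)\sqsubseteq g$. In both cases, $p(h)\sqsubseteq g\sqsubseteq h$, and $p(h)$ has lower level than $h$. For any $h\in U_J$, let $h^*$ be the first term of $h,p(h),p(p(h)),\dots$ which is $b$ or is not easy. All these choices are made before sampling.

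Put $t=\lfloor k/8\rfloor$. Draw $x_1,x'_1,\dots,x_t,x'_t$ independently from $\mu$, and let $T$ be the set of valuations drawn. An index $i$ \emph{serves} a popular pair $g$ iff some pair $e$ added before $g$ satisfies $e\sqsubseteq g$ and $e\subseteq g\cup\{x_i,x'_i\}$.

A given index serves a given popular $g$ with probability at least $\delta$. To see this, split the sum $\rho(S,g)\ge3\delta$ which caused $g$ to be added according to the three possible values of $e\cap g$. One part is at least $\delta$. If $e\cap g$ is a singleton in that part, the disjoint events $e\setminus g=\{x_i\}$ have total probability at least $\delta$. If it is empty, the same holds for the events $e=\{x_i,x'_i\}$.

We claim that some sample has the following property:
\begin{description}
\item[$(*)$] if $h=f$, or $h\in U_J$ and $h\subseteq T$, then every popular pair $g\subseteq h^*\cup T$ is served.
\end{description}
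Specify $h$ either as $f$ or by two positions in the sample. Specify $g$ by two positions in the list formed by the sample and the elements of $h^*$, taken in a fixed order. There are at most $(2t+2)^4\le k^4$ specifications. Each determines $g$ from the draws at no more than four indices. Condition on these draws. If they do specify a popular pair, the other indices, of which there are at least $t-4\ge k/10$, all fail to serve it with probability at most $\exp(-\delta k/10)=k^{-5}$. So $(*)$ fails with probability at most $1/k$. Fix a sample satisfying $(*)$.

We build the chain backwards, starting with $h=f$. Iterating $p$ gives a chain from $h^*$ to $h$. If $h^*=b$, we are done. Otherwise $h^*$ is not easy, hence is popular. By $(*)$, we can continue backwards through pairs contained in $h^*\cup T$, each added earlier than the last, until we reach a plain pair $g$. Its level is at most that of $h^*$.

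Suppose $g$ meets $h^*$. By $(2b)$, either $g\sqsubseteq h^*$ or $h^*\sqsubset g$. The first would make $h^*$ easy. The second would close a bad cycle on at most $2t+2\le k$ valuations. So $g$ is disjoint from $h^*$, which means that $g\subseteq T$. We may therefore start again with $h=g$.

Since $g$ is plain, either $g=b$ or the new round applies $p$ at least once. Levels never increase, and each application of $p$ lowers the level. So we reach $b$ after at most $J$ applications. Each of them brings in at most four valuations, and all others lie in $f\cup T$. The chain uses at most $2+2t+4J\le k/2$ valuations.

\pf{1} We may assume $X\ne\emptyset$. Under either hypothesis, $|$ is basic, so it restricts to an operator on $X$. If $|$ is $n$-consistent, so is the restriction, which is then metric by Proposition~\ref{exact}. Suppose now that $|$ satisfies $(loop_\ell)$ for $\ell\le n$. By Proposition~\ref{lms}, it suffices to show that no loop condition fails within $X$.

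Call a triple $(B,A,B')$ of non-empty subsets of $X$ a \emph{move} from the node $\{A,B\}$ to the node $\{A,B'\}$ iff $A|(B\cup B')$ meets $B$. The move is \emph{strict} iff this set misses $B'$. A failure of a loop condition gives a closed walk of moves containing a strict one.

Conversely, such a walk of length $L$ gives a failure of $(loop_\ell)$ with $\ell<2L$. Indeed, the triple following $(B,A,B')$ begins either with $A,B'$ or with $B',A$. In the second case, insert the move $(A,B',A)$. The moves then have the form $(V_{i-1},V_i,V_{i+1})$ for a cyclic sequence of sets, and we number it so that the move centred at $V_0$ is strict.

Take a shortest closed walk with a strict move, and suppose $L\ge4(k+1)$. At each of the positions $0,4,\dots,4k$, write the node as $\{V,W\}$ and choose $w\in V|W$. There are moves in both directions between $\{V,W\}$ and $\{V,\{w\}\}$. Two of these nodes, $\{V,W\}$ and $\{V',W'\}$, receive the same $w$. By considering $\{w\}|(V\cup V')$, we find between $\{V,\{w\}\}$ and $\{V',\{w\}\}$ either a strict move or moves in both directions.

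So the two nodes are joined by a walk of three moves which either contains a strict move or can be reversed. They cut the closed walk into portions of at least four moves each. As in Proposition~\ref{exact}, we obtain a shorter closed walk with a strict move, a contradiction. Hence $L\le4k+3$, and $(loop_\ell)$ fails for some $\ell\le8k+5\le n$, contrary to the hypothesis.
\end{proof}

\section*{Conclusion}

On $N\ge5$ valuations, a normal condition needs $N$ applications of the operator to characterize the metric operators exactly. Far fewer suffice to characterize them approximately. For inputs made of a fixed number of independent, identically distributed valuations, with at least two in the second argument, the worst error left by conditions of size $n$ is $n^{-2+o(1)}$. Equivalently, size $\varepsilon^{-1/2+o(1)}$ is necessary and sufficient to guarantee error $\varepsilon$ on all finite sets. For basic operators, the truncated loop condition already achieves this rate, so no other sound normal condition has a better exponent. For arbitrary distributions on the inputs, no size guarantees an error below $1/5$.

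We have not closed the gap of $\log^2 n\log\log n$ between Propositions~\ref{lower} and~\ref{upper}. We also do not know whether the upper bound can be made independent of $r$ and $s$, or what the exponent is when non-symmetric pseudo-distances are allowed.

\begin{thebibliography}{99}
\bibitem{AGM} C. Alchourr\'on, P. G\"ardenfors, and D. Makinson. On the logic of theory change: partial meet contraction and revision functions. \emph{J. Symbolic Logic} 50:510--530, 1985.
\bibitem{AT} T. Austin and T. Tao. Testability and repair of hereditary hypergraph properties. \emph{Random Structures \& Algorithms} 36:373--463, 2010.
\bibitem{BD} J. D. Baron and R. W. R. Darling. K-nearest neighbor approximation via the friend-of-a-friend principle. arXiv:1908.07645.
\bibitem{BN} J. Ben-Naim. Lack of finite characterizations for the distance-based revision. arXiv:cs/0606082, 2006.
\bibitem{DGL} R. W. R. Darling, W. Grilliette, and A. Logan. Rank-based linkage I: triplet comparisons and oriented simplicial complexes. arXiv:2302.02200.
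\bibitem{Erd} P. Erd\H{o}s. Graph theory and probability. \emph{Canadian J. Math.} 11:34--38, 1959.
\bibitem{FKS} J. Fox, P. Keevash, and B. Sudakov. Directed graphs without short cycles. \emph{Combinatorics, Probability and Computing} 19:285--301, 2010.
\bibitem{LMS} D. Lehmann, M. Magidor, and K. Schlechta. Distance semantics for belief revision. \emph{J. Symbolic Logic} 66:295--317, 2001.
\bibitem{LR} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46:787--832, 1999.
\bibitem{Sch} K. Schlechta. \emph{Coherent Systems}. Elsevier, 2004.
\bibitem{Sey} P. D. Seymour. Packing directed circuits fractionally. \emph{Combinatorica} 15:281--288, 1995.
\bibitem{TY} G. Tur\'an and J. Yaggie. Characterizability in belief revision. In \emph{Proc. IJCAI}, 2015.
\end{thebibliography}

\end{document}
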